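# Truncation radii and the true variance of adaptive Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arouna's adaptive importance sampling method learns a Gaussian drift by a Robbins-Monro algorithm. After $k$ restarts, the algorithm is restarted again if it leaves the ball of radius $U_k$. The estimator is known to be asymptotically normal, with the optimal limiting variance, however fast the radii grow. We ask whether its actual variance is reduced, and we answer for steps $\alpha/(\beta+n)$ and radii at most $\exp(k^C)$.

For Black-Scholes calls with volatility $\nu$ and maturity $T$, with restarts at the origin, the critical radius is $\sqrt k\log k/(\nu\sqrt{8T})$. If the radii are smaller by a fixed factor, the variance is asymptotically optimal. If they are larger by a fixed factor, it grows faster than exponentially in the sample size. For Asian puts with at least two dates and the same restarts, the critical radius is, up to constants, $k(\log^*k)^{1/4}(\log\log^*k)^{1/2}$, where $\log^*$ is the iterated logarithm. Finally, the variance is asymptotically optimal for every nondegenerate payoff with a moment of order greater than four if and only if $\limsup U_k^2/(k\log k)\le 4/3$.

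## 1 Introduction

Arouna [3] proposed to learn the best drift for a Gaussian expectation during the Monte Carlo run itself. His Robbins-Monro (RM) algorithm has an exponentially growing field, and he stabilized it by the expanding truncations of Chen, Guo and Gao [4]. His convergence proof uses radii of order $\sqrt{\log k}$. Lelong [7] removed this restriction, and Lapeyre and Lelong [6] obtained the central limit theorem, with optimal limiting variance, for arbitrary radii. The choice of the radii thus seems to have no asymptotic effect.

However, the variance of the limit law need not be the limit of the variances. It is the true variance that gives the mean square error, both of one run and of an average of independent runs. We show that the radii decide its behaviour. The table gives the thresholds, under the standing assumptions of section 2.

| Payoffs | Critical $U_k^2$ | Precision |
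|---|---|---|
| All payoffs with a moment of order $>4$ (worst case) | $\frac43k\log k$ | exact constant |
| Black-Scholes calls, restart at $0$ | $k\log^2k/(8\nu^2T)$ | exact constant |
| Asian puts with at least two dates, restart at $0$ | $k^2\sqrt{\log^*k}\,\log\log^*k$ | up to constants |

For instance, the radii $U_k=U_0+k$ are safe for the put. For the call they make every moment of order $p>1$ of the error diverge, although the central limit theorem holds.

The closest result on the true variance that we know is due to Ryu and Boyd [9]. They prove its asymptotic optimality for a gradient method projected on a fixed compact set, which must contain the best parameter if one is to reach it. Cutting the path at its restarts, and bounding the tail of their number, goes back to Andrieu, Moulines and Priouret [2] (see also [1]). Here we need upper and lower bounds that match for a given payoff. The idea that rare overshoots can destroy the moments of an almost surely convergent scheme is that of Hutzenthaler, Jentzen and Kloeden [5] for Euler's method. Lemaire and Pagès [8] noted the analogy between Arouna's recursion and explicit schemes, and the practical sensitivity to the truncation sets.

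Section 2 fixes the setting. Section 3 determines the tail of the number of truncations, and section 4 deduces our main results. Section 5 applies them to options. The known limit theorems that we use are stated in the appendix.

## 2 Mathematical context

### 2.1 Importance sampling

Let $Z\sim\mathcal N(0,I_m)$ and let $G:\mathbb R^m\to\mathbb R$ be a Borel function, not almost everywhere zero, with $\mathbb E|G(Z)|^q<\infty$ for some $q>4$. For every drift $x$, the price $V=\mathbb EG(Z)$ is the mean of $g(x,Z)$, where
$$g(x,z)=G(z+x)e^{-x\cdot z-|x|^2/2}.$$
Put $s_p(x)=\mathbb E|g(x,Z)|^p$ and $\binom p2=p(p-1)/2$. Two changes of variable give
$$s_p(x)=\mathbb E\big[|G(Z)|^pe^{-(p-1)x\cdot Z+(p-1)|x|^2/2}\big]=e^{\binom p2|x|^2}\,\mathbb E|G(Z-(p-1)x)|^p.\tag{1}$$
The function $H=s_2$ is smooth and strictly convex, with a unique minimizer $\mu^*$. Its gradient is $h(x)=\mathbb EF(x,Z)$, where
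$$F(x,z)=(x-z)G^2(z)e^{-x\cdot z+|x|^2/2}.$$
We assume that $\sigma^2=H(\mu^*)-V^2>0$, and call such payoffs *admissible*.

### 2.2 The truncated algorithm

Throughout, $\gamma_n=\alpha/(\beta+n)$ with $\alpha>0$ and $\beta\ge0$. The radii $U_k$ increase strictly to infinity and satisfy $U_k\le\exp(k^C)$ for some $C$ and all large $k$.

Fix two points $x^1,x^2$, possibly equal, of norm at most $U_0$. Write $x^{(j)}=x^1$ for odd $j$ and $x^{(j)}=x^2$ for even $j$. Let $(Z_n)$ be independent copies of $Z$, with filtration $(\mathcal F_n)$. Starting from $X_0=x^{(0)}$ and $K_0=0$, put $\tilde X=X_n-\gamma_{n+1}F(X_n,Z_{n+1})$ and
$$(X_{n+1},K_{n+1})=\begin{cases}(\tilde X,\;K_n)&\text{if }|\tilde X|\le U_{K_n},\\ (x^{(K_n+1)},\;K_n+1)&\text{otherwise.}\end{cases}$$
The estimator is
$$\overline X_N=\frac1N\sum_{n=1}^Ng(X_{n-1},Z_n).$$

Let $K=\lim K_n$ be the total number of truncations. Let $\tau_j\ge j$ be the time of the $j$-th one, with $\tau_0=0$. *Cycle $j$* consists of the times in $(\tau_j,\tau_{j+1}]$. The letters $c,C$ denote positive constants that may change from line to line.

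### 2.3 Hypotheses on the payoff

A *tube* of direction $u$, where $|u|=1$, is a set
$$\mathcal T=\{tu+w:\ t\ge t_0,\ w\perp u,\ |w|\le1\},\qquad t_0\ge1.$$
We call $t$ the height. The slice $\mathcal T(t)$ of heights in $[t,t+1]$ has Gaussian measure at least $ce^{-(t+1)^2/2}$.

We say that $\mathcal T$ is an *escape tube of slope $a'>0$ for $x$* if two conditions hold:

- $G^2(z)e^{-x\cdot z}\ge e^{a't}$ at every point $z\in\mathcal T$ of height $t$;
- $\log|G|$ is $Ct$-Lipschitz on the part of $\mathcal T$ below height $t$.

Define
$$a(x)=\limsup_{|z|\to\infty}\frac{2\log|G(z)|-x\cdot z}{|z|},\qquad a_i=\max(a(x^i),0),\qquad c_*=\frac14\Big(\frac1{a_1^2}+\frac1{a_2^2}\Big),$$
with $1/0=\infty$. Each result will say which of the following hypotheses it uses.

- $(H_1)$ $|G(z)|\le Ce^{C|z|}$.
- $(H_2)$ For $i=1,2$, we have $a_i>0$, and $x^i$ has escape tubes of every slope in $(0,a_i)$.
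- $(H_3)$ $G$ is bounded and $x^1=x^2=0$.
- $(H_4)$ $|G|$ is bounded away from zero on two tubes $\mathcal T_1,\mathcal T_2$ whose directions satisfy $u_1\cdot u_2<0$.

Finally, $\log^*k$ is the number of logarithms needed to bring $k$ down to at most $1$, and
$$\Psi_k=\sqrt{\log^*k}\;\log\log^*k .$$

## 3 The number of truncations

### 3.1 General framework

Conditional bounds on the probabilities of events in distinct cycles multiply, by successive conditioning. We use this without further comment.

For a closed ball $D$, put $F_D(z)=\sup_{x\in D}|F(x,z)|$. Since $F_D(z)\le Ce^{C|z|}G^2(z)$, Hölder's inequality gives $F_D(Z)\in L^s$ for all $s<q/2$, in particular for $s=2$. Given $\eta\in(0,1/2)$, call the time $l$ *$D$-large* if $F_D(Z_l)>l^{1-\eta}$. Fix a ball $D_0$ centred at $\mu^*$ and containing $x^1,x^2$ in its interior.

**Lemma 1.** *For large $j$, on $\{\tau_j<\infty\}$, each of the following events has probability at most $\exp(-c\tau_j^\eta)$ given $\mathcal F_{\tau_j}$.*

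*(a) $\tau_{j+1}<\infty$ and cycle $j$ has no $D_0$-large time.*

*(b) $\tau_{j+1}\le(1+\delta)\tau_j$ and cycle $j$ has no $D$-large time. Here $D$ is a fixed ball centred at $x^{(j)}$, and $\delta>0$ is small enough, depending on $D$.*

**Proof.** Put $D=D_0$ in case (a). Let $o$ be the centre of $D$ and let $n=\tau_j$. Define $Y_n=x^{(j)}$ and
$$Y_l=Y_{l-1}-\gamma_l\xi_l,\qquad \xi_l=F(Y_{l-1},Z_l)\mathbf 1_{\{l\text{ is not }D\text{-large}\}},$$
stopping when $Y$ leaves $D$. For large $j$, the ball $D$ lies inside the ball of radius $U_j$. So on either event, $Y$ leaves $D$ by time $\tau_{j+1}$.

Before the exit, $\mathbb E[\xi_l|\mathcal F_{l-1}]=h(Y_{l-1})+O(l^{\eta-1})$, because $F_D(Z)\in L^2$. The increments $\Delta_l=|Y_l-o|^2-|Y_{l-1}-o|^2$ therefore satisfy
$$|\Delta_l|\le Cl^{-\eta},\qquad \mathbb E[\Delta_l^2|\mathcal F_{l-1}]\le Cl^{-2},\qquad\mathbb E[\Delta_l|\mathcal F_{l-1}]\le d_l+Cl^{\eta-2}.$$
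In case (a) we can take $d_l=0$, since $(x-\mu^*)\cdot h(x)\ge0$. In case (b) we take $d_l=C/l$. As $n^\eta\Delta_l$ is bounded,
$$\mathbb E[e^{n^\eta\Delta_l}|\mathcal F_{l-1}]\le\exp\big(n^\eta d_l+Cn^\eta l^{\eta-2}+Cn^{2\eta}l^{-2}\big).$$
The last two terms in the exponent have a bounded sum over $l>n$.

Leaving $D$ requires a partial sum of the $\Delta_l$ to exceed a fixed $\Delta>0$. In case (b), choose $\delta$ so that $\sum_{n<l\le(1+\delta)n}d_l\le\Delta/2$. The maximal inequality for positive supermartingales then gives the bound $C\exp(-n^\eta\Delta/2)$. □

Under $(H_1)$, a time $l$ is $D_0$-large with probability at most $e^{-c\log^2l}$, for large $l$. Summing over $l>\tau_j$ and using (a), we find $c_0>0$ such that, for large $j$,
$$\mathbb P(\tau_{j+1}<\infty\,|\,\mathcal F_{\tau_j})\le e^{-c_0\log^2\tau_j}.\tag{2}$$

For lower bounds, fix $b_0\ge1$ such that the set $B=\{|z|\le b_0,\ b_0^{-1}\le G^2(z)\le b_0\}$ has positive measure. Then
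$$\log|F(y,z)|=\tfrac12|y|^2+O(|y|)\qquad\text{for }z\in B,\ |y|\ge2b_0.\tag{3}$$

**Lemma 2.** *Let $k$ be large. If $n+2\le k^2$, $K_n\le k$, $|X_n|\ge\log^2k$ and $Z_{n+1},Z_{n+2}\in B$, then a truncation occurs at time $n+1$ or $n+2$. Consequently,*
$$\mathbb P(\tau_k\le3k)\ge\prod_{j<k}\mathbb P(Z\in B)^2\;\mathbb P\big(|F(x^{(j)},Z)|\ge k\log^3k\big).\tag{4}$$

**Proof.** By (3), a step with $\gamma_l\ge ck^{-2}$ and $z\in B$ sends a point of norm $R\ge\log^2k$ to a point of norm at least $e^R$. The first assertion follows because $\exp\exp(\log^2k)>U_k$.

Suppose that $j<k$ and $\tau_j\le3j$. If $|F(x^{(j)},Z_{\tau_j+1})|\ge k\log^3k$, the next step either causes a truncation or reaches norm $\log^2k$. Two further innovations in $B$ then ensure that $\tau_{j+1}\le\tau_j+3$. This gives (4). □

### 3.2 Payoffs of exponential growth

**Theorem 1.** *Under $(H_1)$,*
$$\limsup_{k\to\infty}\frac{\log\mathbb P(K\ge k)}{k\log^2k}\le-c_*.$$
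*If $(H_2)$ also holds, then $\log\mathbb P(K\ge k)\sim\log\mathbb P(\tau_k\le3k)\sim-c_*k\log^2k$.*

**Proof.** Fix positive numbers $\rho_i<1/(2a_i^2)$. On the ball $D$ of radius $\varepsilon$ around $x^i$, we have $F_D(z)\le Ce^{(a_i+2\varepsilon)|z|}$. So $l$ is $D$-large with probability at most
$$\exp\Big(-(1+o(1))\frac{(1-\eta)^2\log^2l}{2(a_i+2\varepsilon)^2}\Big).$$
Take $\varepsilon$ and $\eta$ small. Lemma 1(b) gives $\delta>0$ such that, for large $j$ with $x^{(j)}=x^i$,
$$\mathbb P\big(\tau_{j+1}\le(1+\delta)\tau_j\,|\,\mathcal F_{\tau_j}\big)\le e^{-\rho_i\log^2\tau_j}.\tag{5}$$

Choose $A$ with $c_0A^2\ge\max\rho_i$. Call cycle $j\ge1$ *slow* if $\tau_j<k^A$ and $\tau_{j+1}>(1+\delta)\tau_j$. On any path there are at most $M=1+A\log k/\log(1+\delta)$ slow cycles.

Let $\varepsilon k\le j<k$. By (2) and (5), cycle $j$ ends without being slow with conditional probability at most $e^{-\rho_i\log^2(\varepsilon k)}$. There are at most $(k+1)^M$ choices for the set of slow cycles, so a union bound gives
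$$\log\mathbb P(K\ge k)\le-(1-\varepsilon)\frac{\rho_1+\rho_2}2\,k\log^2(\varepsilon k)+O(\log^3k).$$
This proves the upper bound.

Far out in an escape tube of slope $a'$, we have $|F(x^i,z)|\ge e^{a't}$. The slice at height $t=\log(k\log^3k)/a'$ has measure at least $\exp(-(1+o(1))\log^2k/(2a'^2))$. Apply (4) and let $a'$ increase to $a_i$. □

### 3.3 Bounded payoffs restarted at the origin

Under $(H_3)$ the variable $F(0,Z)$ has Gaussian tails, so a single jump is too unlikely to account for a truncation. A cheaper way out is a gentle push followed by a cascade of overshoots. Each overshoot roughly exponentiates the rescaled position, and this produces the iterated logarithm.

**Theorem 2.** *Under $(H_3)$, for large $k$,*
$$\mathbb P(K\ge k)\le\exp(-ck^2\Psi_k).$$
*If $(H_4)$ also holds, then for large $k$,*
$$\mathbb P(K\ge k)\ge\mathbb P(\tau_k\le4k\log^*k)\ge\exp(-Ck^2\Psi_k).$$

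**Proof.** Write $L=\log^*k$ and $\Psi=\Psi_k$, so that $\Psi^2=L\log^2L$.

*Upper bound.* Put $b=\theta\sqrt{k\Psi}$, where $\theta\in(0,1)$ will be chosen last. Let $r=r(n)$ equal $\log L/(4b)$ for $n<k^2$, and $\log k/(4b)$ for $n\ge k^2$. With a small constant $c_1\le1$, define
$$\ell(n)=\begin{cases}L/2&\text{if }n<kL/20,\\ c_1\min\{nr,\ (nr/b)^2\}&\text{if }kL/20\le n<e^b,\\ \infty&\text{if }n\ge e^b.\end{cases}$$
Call a cycle *short* if it starts at a time $n$ and ends after at most $\ell(n)$ steps. We claim that, for $j\ge k/2$,
$$\mathbb P(\text{cycle }j\text{ is short}\,|\,\mathcal F_{\tau_j})\le e^{-cb^2}.\tag{6}$$

If $n=\tau_j\ge e^b$, this follows from (2). Otherwise $\ell=\ell(n)\le e^b$. Since $\mathbb Ee^{|Z|^2/4}<\infty$, outside an event of probability $e^{-cb^2}$ the next $\lfloor\ell\rfloor$ innovations satisfy
$$\max|Z_l|\le b,\qquad\sum|Z_l|^2\le C(\ell+b^2).$$
We show that the iterates then stay in the unit ball during these steps, which proves (6). We use the bound
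$$|F(x,z)|\le C(1+|z|)e^{|x||z|}\qquad\text{for }|x|\le1.$$

First let $k/2\le n<kL/20$. Denote by $v_i$ the value of $b|X|$ after $i$ steps. As long as $v_i\le b$, we have $v_{i+1}\le v_i+C\Psi e^{v_i}$. Define $w_0=L$ and $w_{i+1}=e^{w_i}$. By induction, $v_i\le w_i/2$ as long as $w_i\le b$. For $i\le L/2$ and large $k$,
$$\log^*w_i=i+\log^*L<L-1\le\log^*b,$$
so indeed $w_i<b$.

Next let $kL/20\le n<e^b$. For large $k$, both $r$ and $re^{rb}$ are at most $1$. While $|X|\le r$, we use $e^{r|z|}\le1+r|z|e^{rb}$ and the Cauchy-Schwarz inequality. The total displacement is at most
$$\frac{C_1}n\big(\ell+b\sqrt\ell+rb^2e^{rb}\big),$$
with $C_1$ independent of $\theta$ and $c_1$. Fix $c_1$ so small that the first two terms contribute at most $r/2$. The third contributes $o(r)$, because $b^2e^{rb}/n$ is at most $20\Psi L^{-3/4}$ for $n<k^2$, and at most $\Psi k^{-3/4}$ for $n\ge k^2$. The iterates therefore stay within distance $r$ of the origin. This proves (6).

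We now count the completed cycles that are not short. At most $1+k/10$ of them start before time $kL/20$. On the middle range $\ell$ is nondecreasing, so the number that start in $[n,2n)$ is at most
$$1+\frac n{\ell(n)}\le1+\frac1{c_1}\Big(\frac1r+\frac{b^2}{nr^2}\Big).$$
Sum this over $n=2^ikL/20<e^b$. There are $O(b)$ terms, and
$$\sum\frac1r=O\Big(b\log k+\frac{b^2}{\log k}\Big)=o(k),\qquad\sum\frac{b^2}{nr^2}\le\frac{40}{kL}\cdot\frac{16b^4}{\log^2L}=640\,\theta^4k.$$
Choose $\theta$ with $640\theta^4\le c_1/10$. The total count is then at most $k/5+o(k)$.

Thus, on $\{K\ge k\}$, at least $k/4$ of the cycles $j\in[k/2,k)$ are short. By (6), $\mathbb P(K\ge k)\le2^ke^{-cb^2k/4}$, which gives the upper bound.

*Lower bound.* Put $\bar n=4kL$, $s=\sqrt\Psi$ and $\kappa=-u_1\cdot u_2$. Consider the convex cones
$$\Gamma_i=\{y:\ |y-(y\cdot u_i)u_i|\le\tfrac\kappa8\,y\cdot u_i\}.$$
They satisfy $y\cdot z\le-\frac\kappa2|y||z|$ for $y\in\Gamma_1$ and $z\in\Gamma_2$.

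Let $j<k$ and $\tau_j\le4jL$. We prescribe innovations that end cycle $j$ within $4L$ steps, and we stop if a truncation comes earlier. In the first two phases, the current point $x$ satisfies $|x|<\log^2k$, and the innovation $z$ lies in a slice $\mathcal T_i(t)$ with $t\ge k^{1/5}$. The directions of $z$ and $z-x$ are then $u_i+o(1)$, and the step is
$$x'=x+\lambda(z-x),\qquad\lambda\ge c\,\bar n^{-1}e^{-x\cdot z}.$$
Write $v=\sqrt{\bar n}\,|x|$ and $v'=\sqrt{\bar n}\,|x'|$.

*Phase 1.* While $v<s$, take $z\in\mathcal T_1(t)$ with $t=A\sqrt{\bar n}\,s/L$. Then $|x||z|\le2A\Psi/L\le1$ for large $k$. Each step adds a vector of $\Gamma_1$ whose component along $u_1$ is at least $cAs/(L\sqrt{\bar n})$. If the constant $A$ is large, then after at most $L$ steps we have $v\ge s$ and $x\in\Gamma_1$. The sum of the $t^2$ in this phase is at most $4A^2k\Psi$.

*Phase 2.* While $|x|<\log^2k$, with $x\in\Gamma_i$, take $z\in\mathcal T_{3-i}(\zeta\sqrt{\bar n})$. We choose $\zeta=10\log s/(\kappa s)$ at the first step and $\zeta=v^{-1/2}$ afterwards. Then
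$$\sqrt{\bar n}\,|x'-x|\ge c\,\zeta e^{\kappa v\zeta/2}.$$
At the first step this is at least $cv^4$, since $v\log s/s\ge\log v$ for $v\ge s$. Afterwards it is at least $cv^{-1/2}e^{\kappa\sqrt v/2}$. In both cases the increment dominates $x$, so $x'\in\Gamma_{3-i}$ and $v'\ge v^3$.

After the first step we also have $v'\ge\exp(v^{1/3})$, so two steps take $v$ beyond $e^v$. The phase therefore lasts at most $2L+O(1)$ steps. The sum of the $t^2$ in this phase is at most
$$C\bar n\big(s^{-2}\log^2s+s^{-3}\big)\le Ck\Psi.$$

*Phase 3.* Take two innovations in $B$. By Lemma 2, the cycle ends.

On every path that follows these prescriptions, the product of the Gaussian measures of the prescribed sets is at least $e^{-Ck\Psi}$. The product of their indicators, each divided by its measure, has conditional mean one. Hence the prescriptions are followed with conditional probability at least $e^{-Ck\Psi}$. Multiplying over $j<k$ ends the proof. □

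### 3.4 Payoffs with finitely many moments

For $r>4$, let $G_r(z)=\exp(|z|^2/(2r))$. This payoff has all moments of order less than $r$.

**Theorem 3.** *If $\mathbb E|G(Z)|^q<\infty$ with $q>4$, then*
$$\log\mathbb P(K\ge k)\le-(q/2+o(1))\,k\log k.$$
*For $G=G_r$, we have $\log\mathbb P(\tau_k\le3k)\ge-(r/2+o(1))\,k\log k$.*

**Proof.** Fix $s\in(1,q/2)$. For small $\eta$, Markov's inequality shows that $l$ is $D_0$-large with probability at most $Cl^{-s}$. These events are independent. Chernoff's bound for their total number $J$ gives
$$\mathbb P(J\ge k)\le k^{-sk}\prod_{l\ge1}(1+Ck^sl^{-s})\le k^{-sk}e^{Ck}.$$

If $K\ge k$, then either $J\ge(1-2\varepsilon)k-1$, or at least $\varepsilon k$ of the cycles $j\in[\varepsilon k,k)$ end with no $D_0$-large time. By Lemma 1(a), the second case has probability at most $2^k\exp(-c(\varepsilon k)^{1+\eta})$. Letting $\varepsilon\to0$ and $s\to q/2$ gives the first assertion.

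For $G_r$, we have $|F(x^i,z)|\ge e^{t^2/r-Ct}$ far out in any tube. Apply (4), using slices with $t^2=(r+\varepsilon)\log k$. □

## 4 Moments of the estimator

Let $p>1$. We say that the method is *efficient in $L^p$* if $\mathbb E|\overline X_N-V|^p\to0$ and if, when $p\ge2$, the quantity $N^{p/2}\mathbb E|\overline X_N-V|^p$ tends to the $p$-th absolute moment of $\mathcal N(0,\sigma^2)$. For $p=2$ this means
$$N\operatorname{Var}\overline X_N\to\sigma^2.$$
We say that the method *explodes in $L^p$* if $N^{-1}\log\mathbb E|\overline X_N-V|^p\to+\infty$.

We need two lemmas. Put $M_N=N(\overline X_N-V)$.

**Lemma 3.** *Suppose that $s_p$ is locally bounded, and let $S_p=\sup_{|x|\le U_K}s_p(x)$.*

*1) If $\mathbb ES_p<\infty$, the method is efficient in $L^{p'}$ for all $p'\in(1,p)$. If $p=2$, it is also efficient in $L^2$.*

*2) For any event $E$ on which $\tau_k+2<N$,*
$$\mathbb E[s_p(X_{\tau_k+2});E]\le N(2\|M_N\|_p+|V|)^p.$$

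**Proof.** Since $|X_n|\le U_n$, the sequence $(M_N)$ is a martingale in $L^p$. Also $s_p(X_n)\le S_p$ for all $n$. For $p=2$,
$$N\operatorname{Var}\overline X_N=\frac1N\sum_{n<N}\mathbb EH(X_n)-V^2,$$
which tends to $\sigma^2$ by dominated convergence and Theorem 7. For general $p$, the increments are bounded in $L^p$. Burkholder's inequality gives $\mathbb E|M_N|^p\le CN^{\max(1,p/2)}$. Uniform integrability and Theorem 7 complete the proof of 1).

For $n<N$, we have $\|g(X_n,Z_{n+1})\|_p\le2\|M_N\|_p+|V|$. Raising this to the power $p$ and summing over $n$ gives 2). □

The next lemma shows that, after many truncations, the iterate can reach the far side of the current ball at negligible cost.

**Lemma 4.** *Suppose that $x^i$ has an escape tube of direction $u$. There is a sequence $\varepsilon_k\to0$ such that, for all large $k$ with $x^{(k)}=x^i$ and $U_k\ge\sqrt k$,*
$$\mathbb P\big(|X_{\tau_k+2}+U_ku|\le\varepsilon_kU_k\,\big|\,\mathcal F_{\tau_k}\big)\ge e^{-C\log^2U_k}\qquad\text{on }\{\tau_k\le3k\}.$$

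**Proof.** Put $n=\tau_k$, $x=x^i$ and $\Lambda=\log(kU_k)\le3\log U_k$. Fix $z'\in B$ and $w\perp u$ with $|w|\le1$. For $z=tu+w$, define
$$y(t)=x+\lambda(t)(z-x),\qquad\lambda(t)=\gamma_{n+1}G^2(z)e^{-x\cdot z+|x|^2/2},$$
$$\Phi(t)=\log\big(\gamma_{n+2}|F(y(t),z')|\big).$$
For the innovations $z$ and $z'$, the point $y(t)$ is the first iterate and $e^{\Phi(t)}$ is the length of the second step. All estimates below are uniform in $n$, $w$ and $z'$.

The function $y$ is continuous. On bounded ranges of $t$, it is bounded independently of $k$. Moreover $\lambda(t)\ge ce^{a't}/k$. So there is an interval $[t_-,t_+]$, with $t_-\to\infty$ and $t_+\le C\Lambda$, on which
$$\sqrt\Lambda=|y(t_-)|\le|y(t)|\le|y(t_+)|=2\sqrt\Lambda.$$
By (3),
$$\Phi(t_-)=\log U_k-\Lambda/2+O(\sqrt\Lambda),\qquad\Phi(t_+)=\log U_k+\Lambda+O(\sqrt\Lambda).$$

On this interval, $\log\lambda$ is $C\Lambda$-Lipschitz. Hence $y$ is $C\Lambda^{3/2}$-Lipschitz and $\Phi$ is $C\Lambda^2$-Lipschitz. It follows that
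$$\log U_k-2/\Lambda\le\Phi(t)\le\log U_k-1/\Lambda$$
on a subinterval of length at least $c\Lambda^{-3}$.

For such $t$, neither step is truncated, because $2\sqrt\Lambda+U_ke^{-1/\Lambda}\le U_k$. The direction of $y(t)$ is $u+o(1)$. The second step is a positive multiple of $z'-y(t)$ and has length $(1+o(1))U_k$. So it ends at $-U_k(u+o(1))$.

The Gaussian density at $z$ is at least $e^{-C\Lambda^2}$. Integrating over $t$, $w$ and $z'$ proves the lemma. □

We can now state the main results. They are all under the standing assumptions of sections 2.1 and 2.2.

**Theorem 4.** *Assume $(H_1)$ and let $p>1$.*

*(1) If $\binom p2\limsup\dfrac{U_k^2}{k\log^2k}<c_*$, the method is efficient in $L^p$.*

*(2) If $(H_2)$ holds and $\binom p2\liminf\dfrac{U_k^2}{k\log^2k}>c_*$, the method explodes in $L^p$.*

**Theorem 5.** *Assume $(H_3)$ and let $p>1$. There are constants $0<c_p\le C_p<\infty$ with the following properties.*

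*(1) If $\limsup\dfrac{U_k^2}{k^2\Psi_k}<c_p$, the method is efficient in $L^p$.*

*(2) If $(H_4)$ holds and $\liminf\dfrac{U_k^2}{k^2\Psi_k}>C_p$, the method explodes in $L^p$.*

**Theorem 6.** *Let $q>4$, and put*
$$\lambda=\limsup\frac{U_k^2}{k\log k},\qquad\lambda_q=\frac{q(q-2)}{2(q-1)}.$$

*(1) If $\lambda<\lambda_q$, the method is efficient in $L^2$ for every admissible payoff with a finite moment of order $q$.*

*(2) If $\lambda>\lambda_q$, there is such a payoff for which $\limsup_N\operatorname{Var}\overline X_N=\infty$.*

*In particular, the method is efficient in $L^2$ for all admissible payoffs if and only if $\lambda\le4/3$.*

**Remark 4.1.** Convergence in $L^1$ holds for all radii. Indeed, the payoff $|G|$ produces the same iterates as $G$. Its estimator dominates $|\overline X_N|$, has mean $\mathbb E|G(Z)|$, and converges almost surely to this mean. By Scheffé's lemma, $(\overline X_N)$ is uniformly integrable.

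**Proof of Theorem 4.** By (1) and $(H_1)$,
$$s_p(x)\le C\exp\big(\tbinom p2|x|^2+C|x|\big).\tag{7}$$
In case (1), Theorem 1 shows that $\mathbb ES_{p''}<\infty$ for some $p''>p$. Lemma 3 then applies.

In case (2), let $x=-U_k(u+o(1))$, where $u$ is the direction of an escape tube $\mathcal T$. On this tube, $|G|\ge e^{-Ct}$ at height $t$. The slice $\mathcal T((p-1)U_k)$ lies within distance $o(U_k)$ of $-(p-1)x$. Restricting the last expectation in (1) to this slice gives
$$s_p(x)\ge\exp\big((\tbinom p2-o(1))U_k^2\big).$$
Theorem 1 and Lemma 4 now yield
$$\log\mathbb E[s_p(X_{\tau_k+2});\tau_k\le3k]\ge\big(\tbinom p2-o(1)\big)U_k^2-(c_*+o(1))k\log^2k\ge ck\log^2k.$$
Apply Lemma 3 with $k=\lfloor N/3\rfloor-1$. We obtain $\mathbb E|\overline X_N-V|^p\ge\exp(cN\log^2N)$ for large $N$. □

**Proof of Theorem 5.** For small $c_p$, Theorem 2 and (7) give $\mathbb ES_{p+1}<\infty$. This proves (1).

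For (2), let $L=\log^*k$ and suppose that $n=\tau_k\le4kL$. Take $Z_{n+1}\in\mathcal T_1(\sqrt n)$. Then $y=X_{n+1}$ lies in $\Gamma_1$, and both $|y|$ and $-y\cdot u_2$ are of order $n^{-1/2}$. For a small constant $\varepsilon$, let $t$ solve
$$\gamma_{n+2}\,t\,e^{-t\,y\cdot u_2}=\varepsilon U_k.$$
For large $k$, we have $\sqrt n\le t\le C\sqrt n\log(nU_k)$.

If $Z_{n+2}\in\mathcal T_2(t)$, the next step has length between $c\varepsilon U_k$ and $C\varepsilon U_k$, with constants independent of $\varepsilon$. Fixing $\varepsilon$ small, we get $cU_k\le|X_{n+2}|\le U_k$. These two prescriptions have conditional probability at least
$$\exp\big(-Cn\log^2(nU_k)\big)=e^{-o(U_k^2)},$$
because $U_k\ge k$ for large $k$.

Restricting the first expectation in (1) to $B$ gives $s_p(x)\ge c\exp(\frac{p-1}2|x|^2-C|x|)$. By Theorem 2, if $C_p$ is large enough,
$$\log\mathbb E[s_p(X_{\tau_k+2});\tau_k\le4kL]\ge cU_k^2-Ck^2\Psi_k\ge k^2.$$
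Apply Lemma 3 with $k=\lfloor N/(5\log^*N)\rfloor$, for which $k^2/N\to\infty$. □

**Proof of Theorem 6.** Hölder's inequality in (1) gives
$$H(x)\le\|G(Z)\|_q^2\exp\Big(\frac{q-1}{q-2}|x|^2\Big).$$
Since $\frac{q-1}{q-2}\lambda_q=q/2$, assertion (1) follows from Theorem 3 and Lemma 3.

For (2), choose $r>q$ and $\lambda'$ with $\lambda_r<\lambda'<\lambda$, and take $G=G_r$. A Gaussian integral gives $H(x)=C\exp(\frac{r-1}{r-2}|x|^2)$, and every tube with $t_0$ large is an escape tube. For the infinitely many $k$ with $U_k^2\ge\lambda'k\log k$, Theorem 3 and Lemma 4 give
$$\log\mathbb E[H(X_{\tau_k+2});\tau_k\le3k]\ge\Big(\frac{r-1}{r-2}-o(1)\Big)U_k^2-\Big(\frac r2+o(1)\Big)k\log k\ge ck\log k.$$
By Lemma 3, the variance tends to infinity along $N=3k+3$.

The last assertion holds because $\lambda_q$ decreases strictly to $4/3$ as $q$ decreases to $4$. □

## 5 Examples

In the Black-Scholes model, European, basket and arithmetic Asian options are functions of a finite sum
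$$A(z)=\sum_jw_je^{b_j\cdot z},\qquad w_j>0,\quad b_j\ne0.$$
Put $\varphi(u)=\max_jb_j\cdot u$, and let $\chi>0$ be the discounted strike.

**Calls.** Let $G=(A-\chi)_+$, which satisfies $(H_1)$. Far out in a tube with $\varphi(u)>0$, the function $\log G$ is Lipschitz and equals $t\varphi(u)+O(1)$. Any limiting direction of the set $\{G>0\}$ satisfies $\varphi(u)\ge0$, and is therefore a limit of directions with $\varphi>0$. Hence
$$a(x)=\sup\{2\varphi(u)-x\cdot u:\ |u|=1,\ \varphi(u)>0\},$$
and $(H_2)$ holds whenever $a_1,a_2>0$. If two of the $b_j$ are not collinear, this is true for all restart points, because some $u\perp x$ has $\varphi(u)>0$.

For a European or Asian call with volatility $\nu$ and last date $T$, we find $a(0)=2\nu\sqrt T$. With restarts at the origin, $c_*=1/(8\nu^2T)$, and the critical radius for the variance is
$$U_k=\frac{\sqrt k\,\log k}{\nu\sqrt{8T}}.$$
It does not depend on the strike, on the number of dates, or on $\alpha$ and $\beta$.

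**Asian puts.** Let $G=(\chi-A)_+$, with $m\ge2$ dates separated by time steps $\Delta_i$. Then
$$b_j=\nu(\sqrt{\Delta_1},\dots,\sqrt{\Delta_j},0,\dots,0).$$
For small $\varepsilon$, the vectors $(-\varepsilon,-1,0,\dots,0)$ and $(-1,2\varepsilon,0,\dots,0)$ both satisfy $\varphi<0$, and their scalar product is $-\varepsilon$. Far out in the two corresponding tubes, $G\ge\chi/2$. So $(H_4)$ holds, and both parts of Theorem 5 apply when the restarts are at the origin.

With such restarts, the radii $U_0+k$ make the put efficient in every $L^p$, $p>1$, and make the call explode in every such $L^p$. The radii $U_0+k\log\log(k+3)$ make both explode.

## 6 Concluding remarks

Some restriction on the radii, as in [3], is necessary for the variance, although it is not needed for the limit law. It is much weaker than the original one: $U_k=U_0+\sqrt{k\log(k+1)}$ works for every admissible payoff.

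The same thresholds govern the two-stage method, which freezes the drift after $n$ steps and then draws new samples. Its variance per sample is $\mathbb EH(X_n)-V^2$. Our proofs with $p=2$ show that this tends to $\sigma^2$ in part (1) of Theorems 4, 5 and 6, and is unbounded in $n$ in part (2).

These statements are asymptotic. The explosion comes from extremely rare paths, and it leaves the usual asymptotic confidence intervals valid. We have not settled the equality cases in Theorems 4 and 6(1), or matched the constants in Theorem 5. Other step sequences and other representations of $\nabla H$ are not covered.

## 7 Appendix

The following statement combines Theorem 1 of [7] with Proposition 4.1 and Theorems 2.1, 2.3 and 5.1 of [6]. Remark 1 of [7] allows any restart points in a fixed compact set.

**Theorem 7** (Lelong; Lapeyre and Lelong). *Let $G$ be not almost everywhere zero, with $\mathbb E|G(Z)|^q<\infty$ for some $q>4$. Then $H$ is smooth and strongly convex. For any radii increasing strictly to infinity, the algorithm of section 2.2 satisfies, almost surely,*
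$$K<\infty,\qquad X_n\to\mu^*,\qquad\overline X_N\to V.$$
*If $\sigma^2>0$, then $\sqrt N(\overline X_N-V)$ converges in law to $\mathcal N(0,\sigma^2)$.*
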